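# Two Iterations of a History-dependent Attractor Network: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Meilijson–Ruppin formula for the performance of a Hebbian network after two history-dependent iterations. As in their work, memory load, connectivity and activity are proportional to the number of neurons, and the wiring is random. The odd signal function and the even activation function need only be continuous almost everywhere and polynomially bounded. The original derivation postulates that the two input fields of a neuron are jointly normal, and then computes their moments one at a time. Here two first-order expansions give the moments and prove the asymptotic normality as well. Bessel's inequality carries the result from smooth rules to censored ones.

## 1 Introduction

An attractor neural network retrieves a stored pattern from a distorted copy by repeated local updates [1]. Meilijson and Ruppin [2] let each neuron weigh all of its past inputs by Bayes' rule. Their main result is that two such iterations perform like a single optimal iteration at an explicit effective load $\alpha^*$. This paper gives a simpler proof of that result.

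The model is as follows. A network of $N$ neurons stores a true memory $\xi$ and $m$ random memories $\xi^1,\dots,\xi^m$, all of whose entries are independent fair signs. The initial state $X$ is such that the signs $X_i\xi_i$ are independent, with mean $\epsilon\in(0,1)$. Let $I_{ij}$ indicate a synapse from $j$ to $i$, with $I_{ii}=0$. The law of this wiring is invariant under relabelling of the neurons and, with $\kappa=K/N$,

$$\frac1K\sum_jI_{1j}\to1,\qquad \frac1K\sum_jI_{1j}I_{j1}\to r,\qquad \frac1K\sum_jI_{1j}I_{j2}\to\kappa \tag{1}$$

in probability. The first two conditions define the connectivity $K$ and the reflexivity $r$. The third is the random-choice hypothesis $P(I_{34}=1\mid I_{12}I_{13}I_{24}=1)\to\kappa$ of [2, (79)], which says exactly that the variance of the third average tends to zero. Full connectivity and independent dilution of the pairs $(I_{ij},I_{ji})$ are examples.

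In the first iteration a uniform sample of $n_1N/K$ neurons is active. Let $I^{(1)}_j$ be its indicators, and put

$$x_j=I_j^{(1)}X_j,\qquad W_{ij}=\sum_{\mu=1}^m\xi_i^\mu\xi_j^\mu,\qquad \alpha_t=\frac m{n_t},\qquad \gamma=\gamma(\epsilon)=\frac1{2\epsilon}\log\frac{1+\epsilon}{1-\epsilon}.$$

The first input field and the normalized generalized field are

$$f_i^{(1)}=\frac1{n_1}\sum_jI_{ij}(\xi_i\xi_j+W_{ij})x_j,\qquad z_i=\frac{f_i^{(1)}}{\sqrt{\alpha_1}}+\gamma\sqrt{\alpha_1}X_i. \tag{2}$$

In the second iteration neuron $j$ fires with probability $p(z_j)$, and then emits $h(z_j)$. With independent $U_j$ uniform on $[0,1]$,

$$s_j=h(z_j)\mathbf 1\{U_j<p(z_j)\},\qquad f_i^{(2)}=\frac1{n_2}\sum_jI_{ij}(\xi_i\xi_j+W_{ij})s_j, \tag{3}$$

where $n_2$, specified in (6), is the typical number of active inputs. The memories, the signs $X_i\xi_i$, the wiring, the sample and the $U_j$ are mutually independent. We let $N\to\infty$ with $m/N$, $K/N$ and $n_1/N$ fixed and positive.

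The signal function $h$ is odd and polynomially bounded, and the activation function $p$ is even. Both are Borel and continuous almost everywhere, and $ph$ is not almost everywhere zero. Some regularity is unavoidable. The $z_j$ range over a countable set, so altering $h$ on a null set can silence the network without changing any Gaussian integral.

The first steps of the fully connected dynamics were computed by Gardner, Derrida and Mottishaw [3], and treated probabilistically by Patrick and Zagrebnov [4]. The analysis in [2] covers dilution, partial activity and general signals, under a working assumption of joint normality. Our plan of deleting first neurons and then memories is the cavity method for the Hopfield model [5, 6], which Clark [7] applies to the dynamics. The closest rigorous work we know is that of Dandi, Gamarnik, Pernice and Zdeborová [8]; see also [9, 10]. It treats any fixed number of steps through inductive bounds on derivatives of all orders. It assumes Lipschitz updates and multiplication by a matrix with independent entries or by its transpose, so it covers neither censoring nor a diluted Hebbian matrix. Discontinuous updates in approximate message passing are studied in [11]. We use none of these results.

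Section 2 treats the first iteration, and section 3 motivates the argument. Section 4 states the theorem and derives it from a limit law, which is proved in the Appendix. Section 5 applies it to the rules considered in [2].

## 2 The first iteration and the Bayesian decision

Throughout, $Z,Z_1,Z_2,\dots$ are standard normal variables, independent of each other and of everything else, and $\Phi$ is their distribution function. Let

$$Q(\epsilon,\alpha)=\frac{1+\epsilon}2\,\Phi\Big(\frac\epsilon{\sqrt\alpha}+\gamma(\epsilon)\sqrt\alpha\Big)+\frac{1-\epsilon}2\,\Phi\Big(\frac\epsilon{\sqrt\alpha}-\gamma(\epsilon)\sqrt\alpha\Big). \tag{4}$$

We begin with a classical fact about testing.

**Lemma 1**

*Let $\xi$ be a fair sign, and let $X\xi$ be an independent sign with mean $\epsilon$. Observe $X$ and finitely many $Y_t=d_t\xi+Z_t$, where $d=(\sum d_t^2)^{1/2}>0$. Put $H=\epsilon\gamma X+\sum d_tY_t$. Then the posterior probability of $\xi=1$ is $1/(1+e^{-2H})$, and $P(\xi H>0)=Q(\epsilon,\epsilon^2/d^2)$.*

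**Proof:** The observations are independent given $\xi$, with log-likelihood ratios $2\epsilon\gamma X$ and $2d_tY_t$. Moreover, $\xi H$ is distributed as $\epsilon\gamma X\xi+d^2+dZ$. $\square$

Multiply $X_j$, $\xi_j^\mu$ and the fields and signal of neuron $j$ by $\xi_j$. Since $h$ is odd and $p$ is even, this produces the same model with $\xi\equiv1$, independent of the original $\xi$. **We take $\xi\equiv1$ in Lemmas 2 to 4.**

A *typical neuron* is $\omega=(X,I,U,z)$. Here $X$ is a sign with mean $\epsilon$, $I$ is an indicator with mean $n_1/K$, $U$ is uniform, these three are independent, and

$$z=\frac\epsilon{\sqrt{\alpha_1}}+\gamma\sqrt{\alpha_1}X+Z. \tag{5}$$

Its two signals are $x=IX$ and $s=h(z)\mathbf 1\{U<p(z)\}$. The constants of [2] are

$$\bar\Psi_a=\frac{n_2}K=Ep(z),\quad \bar\Psi_+=Es,\quad \bar\Psi_-=E(Xs),\quad \bar\Psi'=E(Zs),\quad \bar\Psi_s=Es^2. \tag{6}$$

For a random variable $A$, we write $A=O(\delta)$ if $\|A\|_q\le C_q\delta$ for every finite $q$, uniformly in $N$ and in all indices. Such bounds multiply, by Hölder's inequality. By Khintchine's inequality, a sum of $L$ independent fair signs, with $O(\delta)$ coefficients independent of those signs, is $O(\delta\sqrt L)$. For example, $W_{ij}=O(\sqrt N)$ for $i\neq j$.

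Let $\mathcal E$ denote all the randomness except the random memories. Let $\theta=1/\sqrt{mn_1}$, which is of order $1/N$.

**Lemma 2**

*Let $\omega_j=(X_j,I_j^{(1)},U_j,z_j)$.*

*(i) $\omega_1$ converges in law to $\omega$, and $z_1=O(1)$.*

*(ii) If $G$ is bounded and continuous, and the weights $w_j\in[0,1]$ depend only on the wiring, then $\frac1N\sum_jw_j\,(G(\omega_j)-EG(\omega))\to0$ in $L^2$.*

**Proof:** By (2),

$$z_j=\frac1{\sqrt{\alpha_1}}\,\frac1{n_1}\sum_kI_{jk}x_k+\gamma\sqrt{\alpha_1}X_j+\sum_\mu\theta\,\xi_j^\mu\sum_kI_{jk}x_k\xi_k^\mu, \tag{7}$$

which is $O(1)$ by Khintchine's inequality. By (1) and Chebyshev's inequality, $\frac1{n_1}\sum_kI_{jk}x_k\to\epsilon$ and $\frac1{n_1}\sum_kI_{jk}x_k^2\to1$ in probability.

Given $\mathcal E$, the last terms of (7) for $j=1,2$ form a sum of $m$ independent centered vectors, each $O(N^{-1/2})$. The two variances are $\frac1{n_1}\sum_kI_{jk}x_k^2$, and the covariance is $I_{12}I_{21}x_1x_2/n_1$. By Lyapunov's central limit theorem, the conditional law of this sum tends to the standard bivariate normal law, in probability.

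Hence the law of $(\omega_1,\omega_2)$ given the wiring tends in probability to that of two independent copies of $\omega$. This proves (i). With $\bar G=G-EG(\omega)$, the second moment in (ii) is at most

$$C/N+E\big|E(\bar G(\omega_1)\bar G(\omega_2)\mid\text{wiring})\big|\to0.\qquad\square$$

## 3 The rationale behind the two deletions

This section is motivation only. The second field of neuron $i$ is not a sum of independent terms, for two reasons.

First, neuron $i$ has influenced the neurons it now hears. Deleting it isolates this echo as a shift $bx_i$. What remains is a linear form in the $m$ memory entries of neuron $i$, and only its variance has to be found.

Second, each memory has influenced the signals. Deleting it shows that an entry $\xi_k^\mu$ reaches the second field of neuron $i$ in two ways: directly, with coefficient $I_{ik}s_k$, and along the paths $k\to j\to i$, with coefficient $\rho x_k$ for a constant $\rho$. It reaches the first field with coefficient $I_{ik}x_k$. The covariance matrix of the two fields should therefore be a second-moment matrix belonging to *one* typical neuron.

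## 4 Two-iteration performance

Define, as in [2, (32), (39), (44), (45), (95)],

$$\epsilon^*=\frac{\bar\Psi_+}{\bar\Psi_a},\qquad b=r\sqrt{\alpha_1}\,\frac{\bar\Psi'}{\bar\Psi_a},\qquad a=\frac{n_1}K\frac{\bar\Psi_-}{\bar\Psi_a}+\frac\kappa{\sqrt{\alpha_1}}\frac{\bar\Psi'}{\bar\Psi_a}, \tag{8}$$

$$\tau^2=\alpha_2\frac{\bar\Psi_s}{\bar\Psi_a}-\frac{mn_1}{K^2}\Big(\frac{\bar\Psi_-}{\bar\Psi_a}\Big)^2+\kappa(1-\kappa)\Big(\frac{\bar\Psi'}{\bar\Psi_a}\Big)^2, \tag{9}$$

$$\frac1{\alpha^*}=\frac1{\alpha_1}+\Big(\frac{\epsilon^*/\epsilon-a}\tau\Big)^2. \tag{10}$$

**Theorem**

*Under the assumptions of section 1, $\tau^2>0$ and the following hold.*

*(i) Given $\xi_i,X_i,I_i^{(1)}$, the pair $(f_i^{(1)},f_i^{(2)})$ converges in law to*

$$\big(\epsilon\xi_i+\sqrt{\alpha_1}Z_1,\ \ \epsilon^*\xi_i+bX_iI_i^{(1)}+a\sqrt{\alpha_1}Z_1+\tau Z_2\big). \tag{11}$$

*(ii) Under this limit law, the probability of $\xi_i=1$ given $X_i,I_i^{(1)},f_i^{(1)},f_i^{(2)}$ is $1/(1+e^{-2H_i})$, where*

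$$H_i=\epsilon\gamma X_i+\frac\epsilon{\alpha_1}f_i^{(1)}+\frac{\epsilon^*-a\epsilon}{\tau^2}\big(f_i^{(2)}-bX_iI_i^{(1)}-af_i^{(1)}\big). \tag{12}$$

*(iii) The final states $X_i^{(2)}=\mathrm{Sgn}(H_i)$ satisfy $P(X_i^{(2)}=\xi_i)\to Q(\epsilon,\alpha^*)$. The fraction of correct neurons tends to the same limit in probability.*

The normality in (i) is what [2] assumes. To state the limit law behind the theorem, let $J$ be an indicator with mean $\kappa$, independent of $\omega$, and put

$$\rho=\theta\kappa K\bar\Psi',\qquad V=\Big(\frac{Jx}{n_1},\ \frac{Js+\rho x}{n_2}\Big)^T,\qquad \Gamma=mN\,E(VV^T). \tag{13}$$

Neither $\rho$ nor $\Gamma$ depends on $N$.

**Lemma 3**

*For $i=1,2$, the vectors $(f_i^{(1)}-\epsilon,\ f_i^{(2)}-\epsilon^*-bx_i)$ converge in law to $N(0,\Gamma)$. These two vectors and the two pairs $(X_i,I_i^{(1)})$ are asymptotically mutually independent.*

The proof is in the Appendix.

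**Proof of the Theorem:** We have $NE(Jx^2)=n_1$, $NE(x^2)=n_1/\kappa$, $NE(Jxs)=n_1\bar\Psi_-$ and $NE(Js^2)=K\bar\Psi_s$. Therefore

$$\Gamma_{11}=\alpha_1,\qquad \Gamma_{12}=\alpha_2(\bar\Psi_-+\rho),\qquad \Gamma_{22}=\frac m{n_2^2}\Big(K\bar\Psi_s+2n_1\rho\bar\Psi_-+\frac{n_1\rho^2}\kappa\Big).$$

Substituting the value of $\rho$ and $n_2=K\bar\Psi_a$ gives $\Gamma_{12}/\Gamma_{11}=a$ and

$$\Gamma_{22}-\frac{\Gamma_{12}^2}{\Gamma_{11}}=\frac m{n_2^2}\Big(K\bar\Psi_s-n_1\bar\Psi_-^2+n_1\rho^2\,\frac{1-\kappa}\kappa\Big)=\tau^2 .$$

Restoring the sign $\xi_i$ in Lemma 3 now gives (i).

Since $n_1\le K$, the Cauchy–Schwarz inequality shows that $\tau^2>0$ unless $s=cX$ almost surely for a constant $c$. But $s$ is a function of $(z,U)$, whose laws given $X=1$ and given $X=-1$ have the same null sets. This would force $c=-c$ and so $s=0$, which was excluded.

Under (11),

$$\frac{f_i^{(1)}}{\sqrt{\alpha_1}}=\frac\epsilon{\sqrt{\alpha_1}}\,\xi_i+Z_1,\qquad \frac{f_i^{(2)}-bX_iI_i^{(1)}-af_i^{(1)}}\tau=\frac{\epsilon^*-a\epsilon}\tau\,\xi_i+Z_2,$$

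and $I_i^{(1)}$ is independent of $(\xi_i,X_i,Z_1,Z_2)$. Lemma 1 applies with $d^2=\epsilon^2/\alpha^*$. It gives (ii), and also the first claim of (iii), because the limit law of $\xi_iH_i$ has no atom. By Lemma 3, the probability that two given neurons are both correct tends to $Q(\epsilon,\alpha^*)^2$. So the variance of the fraction of correct neurons tends to zero. $\square$

## 5 Particular activation rules

The random, tail-censored, interval-censored and hybrid rules of [2] all have step functions for $h$ and $p$, so the theorem applies to each. It also applies to the sigmoidal signal.

The comparison with independent iterations follows too. Take $h=\mathrm{Sgn}$ and $p$ constant, so that $\epsilon^*$ is the one-iteration overlap $\epsilon'=2Q(\epsilon,\alpha_1)-1$. After the limit $N\to\infty$, let $m/K\to0$ and $\kappa\to0$ with $\alpha_1,\alpha_2$ fixed. Then $a\to0$ and $\tau^2\to\alpha_2$. The performance thus tends to that of the Bayes rule based on the generalized field $z$ and on $Y=\epsilon'\xi+\sqrt{\alpha_2}Z_2$.

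By Lemma 1, the performance $Q(\epsilon',\alpha_2)$ of two independent iterations is that of a rule which sees only $\mathrm{Sgn}(z)$ and $Y$. The Bayes threshold for $Y$ is strictly monotone in $z$, so the two rules disagree with positive probability. Ties have probability zero, and hence the history-dependent rule is strictly better in this sparse limit.

## 6 Discussion

The derivation in [2] uses a table of mixed moments of the weights and an expansion for weakly correlated normal pairs. It then evaluates separately the mean, the covariance, and the diagonal and off-diagonal parts of the variance. Here the two expansions (15) and (17) replace all of these. They also remove the normality assumption and show that the final overlap concentrates.

Like the original, the result concerns two iterations in the proportional regime. The posterior probability in (ii) refers to the limit law, and no rate of convergence is claimed.

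## Appendix A: The joint law of the two fields

We allow any signal of the form $s_j=g(z_j,U_j)$, keeping $n_2=K\bar\Psi_a$ as a fixed normalization. The constants $\epsilon^*$, $b$ and $\Gamma$ are then computed from $s=g(z,U)$.

**Proof of Lemma 3 for smooth, compactly supported $g$:**

Write $g_j=g(\cdot,U_j)$. Gaussian integration by parts gives $E\,\partial_zg(z,U)=E(Zs)=\bar\Psi'$. Since $g$ and $\partial_zg$ are Lipschitz, we may perturb each $z_j$ by $O(N^{-1/2})$ when applying Lemma 2(ii) to them. In this proof $i,l\in\{1,2\}$, and $j,k$ run from $3$ to $N$. The synapses between neurons 1 and 2 contribute only $O(N^{-1/2})$ to their fields.

*Step 1: deleting two neurons.* Let $\eta_i=(\xi_i^1,\dots,\xi_i^m)^T$, and similarly $\eta_j$. Let $\mathcal F$ denote all the randomness except $\eta_1,\eta_2$. By (7),

$$z_j=z_j^\circ+\theta\sum_lI_{jl}x_lW_{jl}, \tag{14}$$

where $z_j^\circ$ is $\mathcal F$-measurable and the last term is $O(N^{-1/2})$. Define the $\mathcal F$-measurable vectors and matrices

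$$u_i=\frac1{n_1}\sum_jI_{ij}x_j\eta_j,\qquad v_i=\frac1{n_2}\sum_jI_{ij}g_j(z_j^\circ)\eta_j,\qquad M_{il}=\frac\theta{n_2}\sum_jI_{ij}I_{jl}\,g_j'(z_j^\circ)\,\eta_j\eta_j^T.$$

Expand $W_{ij}g_j(z_j)$ to first order about $z_j^\circ$. The remainder is $O(N^{1/2}\cdot N^{-1})$, so

$$f_i^{(2)}=\frac1{n_2}\sum_jI_{ij}s_j+\eta_i\cdot v_i+\sum_lx_l\,\eta_i^TM_{il}\,\eta_l+O(N^{-1/2}). \tag{15}$$

The first term tends to $\epsilon^*$, by Lemma 2 and (1).

Given $\mathcal F$, the form $\eta_i^TM_{il}\eta_l$ has mean $\operatorname{tr}M_{ii}$ if $l=i$, and mean zero otherwise. Its conditional variance is at most

$$2\operatorname{tr}(M_{il}^2)\le CN^{-4}\sum_{j,k}(\eta_j\cdot\eta_k)^2=O(1/N).$$

Since $m\theta=\sqrt{\alpha_1}$, Lemma 2 and (1) give

$$\operatorname{tr}M_{ii}=\frac{\sqrt{\alpha_1}}{n_2}\sum_jI_{ij}I_{ji}\,g_j'(z_j^\circ)\to b.$$

The first field needs no expansion, and we obtain

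$$\big(f_i^{(1)}-\epsilon,\ f_i^{(2)}-\epsilon^*-bx_i\big)-\big(\eta_i\cdot u_i,\ \eta_i\cdot v_i\big)\to0\quad\text{in probability.} \tag{16}$$

*Step 2: deleting two memories.* Fix $i$ and $t\in\mathbb R^2$, and let $y=t_1u_i+t_2v_i\in\mathbb R^m$. We show that $|y|^2\to t^T\Gamma t$ and $\sum_\mu y_\mu^4\to0$ in probability. Write

$$z_j^\circ=\hat z_j+\delta_j^1+\delta_j^2,\qquad \delta_j^\mu=\theta\,\xi_j^\mu\sum_kI_{jk}x_k\xi_k^\mu=O(N^{-1/2}),$$

so that $\hat z_j$ does not involve memories 1 and 2. For $\{\mu,\nu\}=\{1,2\}$, the $\mu$-th coordinate of $v_i$ is

$$\frac1{n_2}\sum_jI_{ij}\,\xi_j^\mu\Big[g_j(\hat z_j)+g_j'(\hat z_j)(\delta_j^\mu+\delta_j^\nu)\Big]+O(1/N). \tag{17}$$

The part containing $\delta_j^\nu$ is a sum of the signs $\xi_j^\mu$, with $O(N^{-3/2})$ coefficients independent of them. It is therefore $O(1/N)$. In the part containing $\delta_j^\mu$, the sign $\xi_j^\mu$ is squared and disappears. Hence, for $\mu=1,2$,

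$$y_\mu=\sum_kc_k\xi_k^\mu+O(1/N),\qquad c_k=t_1\frac{I_{ik}x_k}{n_1}+t_2\frac{I_{ik}g_k(\hat z_k)+\rho_kx_k}{n_2}, \tag{18}$$

where $\rho_k=\theta\sum_jI_{ij}I_{jk}\,g_j'(\hat z_j)$. The $c_k$ are independent of memories 1 and 2, and $|c_k|\le C/N$.

By Lemma 2 and (1), $\rho_k\to\rho$ in $L^2$, and by symmetry this is uniform in $k$. So in the bounded variable $S=m\sum_kc_k^2$ we may replace $\rho_k$ by $\rho$ and $g_k(\hat z_k)$ by $s_k$. Lemma 2, with weights $I_{ik}$ and $1-I_{ik}$, then gives

$$S\to mN\,E(t\cdot V)^2=t^T\Gamma t\quad\text{in probability.}$$

Given the $c_k$, the two sums in (18) are independent and centered, with variance $S/m$. Each is $O(N^{-1/2})$. The coordinates of $y$ are exchangeable, so $E\sum_\mu y_\mu^4=O(1/N)$ and

$$E|y|^2=mEy_1^2=ES+o(1),\qquad E|y|^4=m(m-1)E(y_1^2y_2^2)+o(1)=ES^2+o(1).$$

Thus the mean of $|y|^2$ tends to $t^T\Gamma t$ and its variance tends to zero, which proves the claim.

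*Step 3: normality.* Since $|\cos\zeta-e^{-\zeta^2/2}|\le\zeta^4$ for real $\zeta$, Step 2 gives

$$E\big(e^{\sqrt{-1}\,\eta_i\cdot y}\mid\mathcal F\big)=\prod_\mu\cos y_\mu\to e^{-t^T\Gamma t/2}\quad\text{in probability.}$$

Given $\mathcal F$, the vectors $\eta_1$ and $\eta_2$ are independent. The pairs $(X_i,I_i^{(1)})$ are $\mathcal F$-measurable and asymptotically independent of each other. With (16), this proves Lemma 3 for smooth $g$. $\square$

It remains to remove the smoothness. Approximation with the help of an operator norm bound is customary for Lipschitz functions [9]. To allow jumps we add an idea familiar from the analysis of Boolean functions [12]: a function with many symmetries has many equal Fourier coefficients, so each of them is small.

**Lemma 4**

*Let $e_j=e(z_j,U_j)$ for a measurable function $e$. Then, with $C$ independent of $e$ and $N$,*

$$\Big\|\frac1N\sum_jI_{ij}(1+W_{ij})e_j\Big\|_2\le C\,\|e_1\|_4 .$$

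**Proof:** Normalize $\|e_1\|_4=1$. It suffices to show that $R_i=\sum_jI_{ij}W_{ij}e_j$ satisfies $ER_i^2\le CN^2$. Separating equal from distinct memories,

$$R_i^2=\Big|\sum_jI_{ij}e_j\eta_j\Big|^2+\sum_{j,k}I_{ij}I_{ik}\,e_je_k\sum_{\mu\ne\nu}\xi_i^\mu\xi_j^\mu\xi_i^\nu\xi_k^\nu . \tag{19}$$

The first term is at most $\|\Xi\|^2\sum_je_j^2$, where $\|\Xi\|$ is the operator norm of the matrix $\Xi=(\xi_j^\mu)$. Hoeffding's inequality and a union bound over $\frac14$-nets of the two unit spheres give the standard estimate $P(\|\Xi\|>\lambda)\le9^{N+m}e^{-\lambda^2/8}$ [13, §4.4]. Hence $E\|\Xi\|^4\le CN^2$, and by the Cauchy–Schwarz inequality the first term has mean at most $CN^2$.

For the second term, condition on $\mathcal E$ and fix $j,k$, possibly equal. Only $i\notin\{j,k\}$ contribute. Sort the neurons $l\notin\{j,k\}$ into at most nine classes by the value of $(I_{jl}x_l,I_{kl}x_l)$, and let $B$ be a class.

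By (7), $e_je_k$ is unchanged if we permute the memories, or if we permute the entries $(\xi_l^\mu)_{l\in B}$ of any one memory. It therefore has the same inner product $\beta$ with all the monomials

$$\xi_l^\mu\xi_j^\mu\xi_{l'}^\nu\xi_k^\nu,\qquad l,l'\in B,\quad\mu\ne\nu .$$

Those with $\mu<\nu$ are distinct, hence orthonormal. Bessel's inequality gives

$$\binom m2|B|^2\beta^2\le E(e_j^2e_k^2\mid\mathcal E).$$

So the conditional mean of the $(j,k)$ summand in (19), summed over $i\in B$, is at most

$$m(m-1)\,|B|\,|\beta|\le2m\,E(e_j^2e_k^2\mid\mathcal E)^{1/2}.$$

Now sum over the classes and over $j,k$, and use $E(e_j^2e_k^2)\le1$. This yields $\sum_iER_i^2\le CN^3+18mN^2$. By symmetry, the $N$ terms on the left are equal. $\square$

**Proof of Lemma 3 in general:**

Let $g(z,U)=h(z)\mathbf 1\{U<p(z)\}$. Given $\delta>0$, choose a smooth, compactly supported $\tilde g$ such that $e=g-\tilde g$ satisfies $\|e(z,U)\|_4<\delta$.

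The function $e$ is polynomially bounded, and is almost surely continuous at $(z,U)$. By Lemma 2(i) and uniform integrability, $\|e_1\|_4\to\|e(z,U)\|_4$. By Lemma 4, replacing $g$ by $\tilde g$ changes $f_i^{(2)}$ by at most $C\delta$ in $L^2$ for large $N$. It does not change $X_i$, $I_i^{(1)}$ or $f_i^{(1)}$.

By (6), (8) and (13), the constants $\epsilon^*$, $b$ and $\Gamma$ depend continuously on $s\in L^2$. In the joint characteristic function of the variables in Lemma 3, let $N\to\infty$ and then $\delta\to0$. The smooth case gives the result. $\square$
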